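# Inexact FISTA-like Methods with a Tolerance-Independent Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative error rules allow an accelerated proximal gradient method to solve all of its proximal subproblems with one fixed tolerance. The available guarantees charge for this freedom. For the inexact FISTA with adaptive backtracking of Grillo, Helou and Santos, the tolerance $1-\tau$ multiplies the bound of FISTA by at least $1/\tau$.

We remove the tolerance from the rate. Using solvers for the same error rule, and without knowing the smoothness constant $L_f$, our method has optimality gap at most $L_fR^2/(N-O(\log N))^2$ after $N$ gradient evaluations, where $R$ is the initial distance to a solution. The leading constant is the best possible even with exact proximal steps. One solver call per gradient suffices when $\tau\ge0.95$, and $\lceil4/\sqrt\tau\rceil$ calls suffice for every $\tau$. We prove that the order $1/\sqrt\tau$ is necessary. For the dual solver used by Grillo, Helou and Santos, one call suffices when $\tau\ge3/4$, and three always do.

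**Keywords:** Proximal Gradient, Relative Error, Backtracking, Oracle Complexity

## 1. Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+\phi(x)\},\tag{1}$$

under the following standing hypothesis.

**Assumption 1.** *Problem (1) has a solution $x_*$, and*

- *$f:\mathbb R^n\to\mathbb R$ is convex, with an $L_f$-Lipschitz gradient in the Euclidean norm;*
- *$\phi:\mathbb R^n\to(-\infty,\infty]$ is proper, closed and convex.*

We write $x^0$ for the starting point, $R:=\|x^0-x_*\|$ and $F_*:=F(x_*)$.

For regularizers such as total variation, the proximal steps of FISTA [3] must be approximated. Bello-Cruz et al. [4] control the approximation with a relative error rule of Solodov–Svaiter type [16], whose tolerance is $1-\tau$ for some $\tau\in(0,1]$. Grillo, Helou and Santos [7] enlarge that rule and add an adaptive line search. Their main result [7, Theorem 1], combined with [7, Proposition 1 and Lemma 6] and taken with no initial absolute error, gives

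$$F(x_N)-F_*\le\frac{2\max\{\eta L_f,L^0\}\prod_{j<N}(1+\vartheta_j)}{\tau}\cdot\frac{R^2}{(N+1)^2}\tag{2}$$

after $N$ gradient evaluations. Here $L^0$ is an initial guess for $L_f$, $\eta>1$ is the backtracking factor, and the summable sequence $\vartheta_j\ge0$ limits the growth of the step size. The factor $1/\tau$ arises because the step is shortened to make room for the error. The same happens in the backtracking method of Barré et al. [1].

With exact computations, the best leading term is $L_fR^2/N^2$. The lower bound is due to Drori [6]. It is attained by OGM [10] when $\phi=0$ and by OptISTA [9] in general; see also [5]. These methods need $L_f$. For $\phi=0$, Park and Ryu [14] give a backtracking variant whose bound acquires an extra term whenever the estimate of $L_f$ increases, and such terms persist in [12, 19].

These results leave open whether a fixed relative error must slow a method down, and how the complexity of (1) depends on $\tau$.

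**Contributions** We count gradient evaluations and calls to the inexact solver separately, as is done in gradient sliding [11].

(i) For every $\tau\in(0,1]$, we give a backtracking method such that

$$F(x^N)-F_*\le\frac{\max\{L_f,L^0\}\,R^2}{\big(N-4\log_2(4N)\big)^2},\qquad N\ge28,\tag{3}$$

where $N$ counts all gradient evaluations, including those of rejected steps (Theorems 2 and 3). The bound does not involve $\tau$. The factors $2$, $\eta$ and $\prod(1+\vartheta_j)$ of (2) are also gone.

(ii) The method makes one solver call per gradient if $\tau\ge0.95$, and at most $\lceil4/\sqrt\tau\rceil$ in general. With the solver of [7], it makes one call if $\tau\ge3/4$, which covers the value $\tau=0.9$ used there, and at most three for any $\tau$.

(iii) For general solvers and $\tau\le1/2$, every span method needs $\Omega(\sqrt{L_fR^2/(\tau\varepsilon)})$ calls to reach accuracy $\varepsilon$, even if gradients are free (Theorem 4). Thus our method is optimal in the leading constant for gradients and, at the same time, in order for solver calls.

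The exact recursion underlying our method combines the weights and computable tests of [14] with the placement of the proximal step in Prox-ITEM, a method of Upadhyaya et al. [18] for strongly convex problems. Their Lyapunov identity contains a spare squared difference of consecutive subgradients. We show that this term pays for a fixed relative error, provided the solver is queried at suitably corrected points.

## 2. Inexact FISTA-like algorithms

The analysis in this section uses only the inequalities satisfied by the approximate proximal points. Recall that $s\in\partial_\epsilon\phi(u)$ means that $\phi(p)\ge\phi(u)+\langle s,p-u\rangle-\epsilon$ for all $p$.

**Definition 1 (Relative error rule).** *A query is a tuple $(\hat u,\hat s,\rho,\delta)$ with $\hat u,\hat s\in\mathbb R^n$, $\rho>0$ and $\delta\ge0$. An answer is a triple $(u,s,\epsilon)$ with $\epsilon\ge0$ and $s\in\partial_\epsilon\phi(u)$. Its residual is $e:=u-\hat u+\rho(s-\hat s)$. The answer is $\tau$-admissible if*

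$$\|e\|^2+2\rho\epsilon\le(1-\tau)\|u-\hat u\|^2+2\rho\delta,\tag{4}$$

*and it is accurate if*

$$20\|e\|^2+8\rho\epsilon\le\|u-\hat u\|^2+40\rho\delta.\tag{5}$$

*A $\tau$-solver returns a $\tau$-admissible answer to each query. It is residual-free if its answers have $e=0$.*

Condition (4) is the rule of [7, Definition 1] with $\hat u=y$, $\hat s=-\nabla f(y)$, $\rho=\tau/L$ and $e=\rho v$. We have set their parameter $\alpha$ to zero, which gives the weakest requirement. Unlike [7], we also use queries in which $-\hat s$ is not a gradient at $\hat u$. Their subroutine [7, Algorithm 2] takes such queries without change, since it uses $f$ only through one vector, and it is residual-free.

**Remark 1.** *A $\tau$-admissible answer is accurate if $\tau\ge0.95$, as one sees by multiplying (4) by $20$. If $e=0$, multiplying by $4$ shows that $\tau\ge3/4$ is enough. Smaller values of $\tau$ are treated in Section 3.*

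Let $D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Our line search tests the following two standard inequalities.

**Lemma 1** ([2, Lemma 5.7 and Theorem 5.8])**.** *If $L>0$ and $L\ge L_f$, then for all $x,y$,*

$$\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le D(x,y)\le\frac L2\|x-y\|^2.\tag{6}$$

We call $(A,x,z)$ a *certificate* if $A>0$, $x\in\operatorname{dom}\phi$ and

$$A\big(F(x)-F(p)\big)+\tfrac12\|z-p\|^2\le\tfrac12\|x^0-p\|^2\quad\text{for all }p\in\operatorname{dom}\phi.\tag{7}$$

A certificate gives $F(x)-F_*\le R^2/(2A)$. The first one comes from an ordinary inexact step.

**Lemma 2.** *Let $L>0$, $a=3/(4L)$ and $g=\nabla f(x^0)$. Let $(u,s,\epsilon)$ be an accurate answer to $(x^0,-g,a,0)$. If $D(u,x^0)\le\frac L2\|u-x^0\|^2$, then $(a,\,u,\,x^0-a(g+s))$ is a certificate.*

*Proof.* Put $G=g+s$ and $d=u-x^0$, so that $e=d+aG$. Convexity and the hypothesis give $F(u)-F(p)\le\langle G,u-p\rangle+\epsilon+\frac L2\|d\|^2$. Hence the left side of (7) exceeds the right side by at most

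$$a\langle G,d\rangle+\tfrac{a^2}2\|G\|^2+a\epsilon+\tfrac38\|d\|^2=\tfrac12\big(\|e\|^2+2a\epsilon-\tfrac14\|d\|^2\big).$$

This is nonpositive by (5). □

The next framework describes a *run*, which improves a certificate using a fixed estimate $L$.

**Framework 1.** *Let $(A_0,x_0,z_0)$ be a certificate and let $L\ge6/A_0$. Define $t_0\ge3$ by $t_0(t_0+1)=2LA_0$. For $k\ge0$, set $t_k=t_0+k$ and*

$$A_k=\frac{t_k(t_k+1)}{2L},\quad a_k=\frac{t_k}L,\quad b_k=\frac{t_k-1}{2L},\quad c_k=\frac{t_k+1}{2L},\quad h_k=\frac{2t_k+1}{2L}.$$

*Step $k\ge0$ evaluates one gradient $g_k=\nabla f(y_k)$, obtains an answer $(u_k,s_k,\epsilon_k)$, and ends by setting*

$$G_k=g_k+s_k,\qquad w_k=y_k-\tfrac1LG_k,\qquad r_k=A_k(x_k-w_k)+b_{k+1}(u_k-z_k).\tag{8}$$

*In step $0$, we take $y_0=x_0$ and an accurate answer to $(z_0,-g_0,a_1,0)$.*

*In step $k\ge1$, we compute*

$$y_k=\frac{A_{k-1}w_{k-1}+a_kz_{k-1}}{A_k},\qquad\Delta_k=D(y_{k-1},y_k)-\frac1{2L}\|g_k-g_{k-1}\|^2.\tag{9}$$

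*The step is rejected if $\Delta_k<0$. Otherwise we take an accurate answer to $(\hat u_k,\hat s_k,a_k,t_k\Delta_k/20)$, where*

$$\hat u_k=z_{k-1}-a_k(g_k+s_{k-1})+\frac{r_{k-1}}{b_k},\qquad\hat s_k=s_{k-1}-\Big(\frac1{b_k}+\frac1{h_k}\Big)\frac{r_{k-1}}{a_k},\tag{10}$$

*and set*

$$z_k=z_{k-1}-a_kG_k,\qquad x_k=\frac{A_{k-1}x_{k-1}+b_ku_{k-1}+c_ku_k}{A_k}.\tag{11}$$

*The step is accepted if $D(x_k,y_k)\le\frac L2\|x_k-y_k\|^2$, and rejected otherwise. A rejection ends the run.*

For $k\ge1$ we have $t_k\ge4$ and

$$a_k=b_k+c_k=A_k-A_{k-1},\quad a_kb_k=\frac{A_{k-1}}L,\quad a_kc_k=\frac{A_k}L,\quad h_k=c_k+b_{k+1}.\tag{12}$$

In particular, $x_k$ is a convex combination of points of $\operatorname{dom}\phi$. None of the weights is reduced on account of the errors. The allowance $t_k\Delta_k/20$ recycles the slack of a line search test, following the idea of [7].

The vector $r_k$ records the drift between the feasible sequence $x_k$ and the sequence $w_k$ that drives the momentum. The corrections in (10) cancel the past drift, in the manner of error feedback for compressed gradients [17]. As the next lemma shows, only the latest residual remains. Write $e_k$ for the residual in step $k$, and

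$$\omega_k:=u_k-z_k,\qquad E_k:=A_k(x_k-w_k),\qquad q_k:=r_k/h_k.$$

**Lemma 3.** *In Framework 1, $r_0=b_1e_0$. For each accepted step $k\ge1$,*

$$E_k=r_{k-1}+c_k\omega_k,\qquad q_k=e_k=\omega_k+\frac{r_{k-1}}{h_k}.\tag{13}$$

*Proof.* Since $E_0=A_0G_0/L=a_1b_1G_0$, we have $r_0=b_1(a_1G_0+u_0-z_0)=b_1e_0$. For $k\ge1$, relations (8), (9) and (12) give

$$A_kw_k=A_{k-1}w_{k-1}+a_kz_{k-1}-a_kc_kG_k=A_{k-1}w_{k-1}+b_kz_{k-1}+c_kz_k.\tag{14}$$

Subtracting this from the formula for $A_kx_k$ proves the first identity in (13). Hence $r_k=E_k+b_{k+1}\omega_k=r_{k-1}+h_k\omega_k$. Finally, (10) gives $\hat u_k+a_k\hat s_k=z_{k-1}-a_kg_k-r_{k-1}/h_k$, so $e_k=\omega_k+r_{k-1}/h_k$. □

Fix $p\in\operatorname{dom}\phi$ and define

$$\ell_k(x):=f(y_k)+\langle g_k,x-y_k\rangle,\qquad Q_k(x):=\ell_k(x)+\tfrac L2\|x-y_k\|^2,\qquad\beta_k:=\frac{b_k}{2a_k},$$

$$V_k:=A_k\big(Q_k(w_k)+\phi(x_k)-F(p)\big)-\langle s_k,E_k\rangle+\tfrac12\|z_k-p\|^2.$$

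**Lemma 4.** *For each accepted step $k\ge1$ of Framework 1,*

$$V_k+b_{k+1}\epsilon_k+16\beta_k\|q_k\|^2\le V_{k-1}+b_k\epsilon_{k-1}+13\beta_k\|q_{k-1}\|^2.\tag{15}$$

*Proof.* We drop the index $k$ from $a,b,c,t$ and begin with the smooth term. Since $w_{k-1}-y_{k-1}=-G_{k-1}/L$,

$$\begin{aligned}Q_{k-1}(w_{k-1})-\ell_k(w_{k-1})&=D(y_{k-1},y_k)+\tfrac1L\langle g_k-g_{k-1},G_{k-1}\rangle+\tfrac1{2L}\|G_{k-1}\|^2\\&=\Delta_k+\tfrac1{2L}\|g_k+s_{k-1}\|^2.\end{aligned}$$

Because $\ell_k$ is affine, (14) and (12) give

$$A_kQ_k(w_k)=A_{k-1}\ell_k(w_{k-1})+a\ell_k(z_k)+ab\langle g_k,G_k\rangle+\tfrac{ac}2\|G_k\|^2.$$

Convexity gives $\ell_k(z_k)\le f(p)+\langle g_k,z_k-p\rangle$. Therefore

$$\begin{aligned}A_kQ_k(w_k)-A_{k-1}Q_{k-1}(w_{k-1})-af(p)\le{}&a\langle g_k,z_k-p\rangle+ab\langle g_k,G_k\rangle+\tfrac{ac}2\|G_k\|^2\\&-\tfrac{ab}2\|g_k+s_{k-1}\|^2-A_{k-1}\Delta_k.\end{aligned}\tag{16}$$

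For the nonsmooth term, (11) and the $\epsilon$-subgradient inequalities at $u_k$ and $u_{k-1}$ yield

$$\begin{aligned}A_k\phi(x_k)-A_{k-1}\phi(x_{k-1})-a\phi(p)&\le a\big(\phi(u_k)-\phi(p)\big)+b\big(\phi(u_{k-1})-\phi(u_k)\big)\\&\le a\langle s_k,u_k-p\rangle+b\langle s_{k-1},u_{k-1}-u_k\rangle+a\epsilon_k+b\epsilon_{k-1}.\end{aligned}\tag{17}$$

Let $\zeta:=\omega_k-r_{k-1}/b$. By (13) and (8),

$$a\omega_k-E_k=b\zeta,\qquad E_{k-1}+b(\omega_{k-1}-\omega_k)=-b\zeta.$$

Substitute $u_j=z_j+\omega_j$ in (17) and add $\langle s_{k-1},E_{k-1}\rangle-\langle s_k,E_k\rangle$ to both sides. The right side becomes

$$a\langle s_k,z_k-p\rangle+ab\langle s_{k-1},G_k\rangle+b\langle s_k-s_{k-1},\zeta\rangle+a\epsilon_k+b\epsilon_{k-1}.$$

Now add (16) and the identity

$$\tfrac12\|z_k-p\|^2-\tfrac12\|z_{k-1}-p\|^2=-a\langle G_k,z_k-p\rangle-\tfrac{a^2}2\|G_k\|^2.$$

The terms containing $z_k-p$ on the right cancel. Moreover,

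$$ab\langle g_k+s_{k-1},G_k\rangle-\tfrac{ab}2\|G_k\|^2-\tfrac{ab}2\|g_k+s_{k-1}\|^2=-\tfrac{ab}2\|s_k-s_{k-1}\|^2.$$

By (10), $u_k-\hat u_k=\zeta-a(s_k-s_{k-1})$. Completing the square, we obtain

$$V_k-V_{k-1}\le\beta_k\big(\|\zeta\|^2-\|u_k-\hat u_k\|^2\big)+a\epsilon_k+b\epsilon_{k-1}-A_{k-1}\Delta_k.\tag{18}$$

It remains to bound the two norms. Condition (5), with $e_k=q_k$ and $bt=A_{k-1}$, gives

$$\beta_k\|u_k-\hat u_k\|^2\ge20\beta_k\|q_k\|^2+4b\epsilon_k-A_{k-1}\Delta_k,$$

and $4b\ge a+b_{k+1}$ because $t\ge4$. By (13), $\zeta=q_k-\kappa q_{k-1}$, where

$$\kappa=h_{k-1}\Big(\frac1{h_k}+\frac1b\Big)=3+\frac3{2t^2-t-1}\le\frac{28}9.$$

Hence $\|\zeta\|^2\le4\|q_k\|^2+\frac43\kappa^2\|q_{k-1}\|^2\le4\|q_k\|^2+13\|q_{k-1}\|^2$. Inserting these bounds in (18) proves (15). □

**Theorem 1.** *If steps $1,\dots,k$ of Framework 1 are accepted, then $(A_k,x_k,z_k)$ is a certificate. In particular,*

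$$F(x_k)-F_*\le\frac{LR^2}{(t_0+k)(t_0+k+1)}.$$

*Proof.* The quadratic $Q_j$ has gradient $-s_j$ at $w_j$. Thus, for $0\le j\le k$,

$$V_j+\frac L{2A_j}\|E_j\|^2=A_j\big(Q_j(x_j)+\phi(x_j)-F(p)\big)+\tfrac12\|z_j-p\|^2.\tag{19}$$

Set $W_j:=V_j+b_{j+1}\epsilon_j+15\beta_{j+1}\|q_j\|^2$.

For $j=0$, we have $Q_0(x_0)=f(x_0)$, so the right side of (19) is at most $\frac12\|x^0-p\|^2$. Also $\frac L{2A_0}\|E_0\|^2=\beta_1\|a_1G_0\|^2$. Since $a_1G_0=e_0-(u_0-z_0)$ and $\|q_0\|\le\frac12\|e_0\|$, condition (5) gives

$$\|a_1G_0\|^2\ge\tfrac12\|u_0-z_0\|^2-\|e_0\|^2\ge9\|e_0\|^2+4a_1\epsilon_0\ge15\|q_0\|^2+2a_1\epsilon_0.$$

As $2a_1\beta_1=b_1$, it follows that $W_0\le\frac12\|x^0-p\|^2$.

For $j\ge1$, we have $\beta_{j+1}/\beta_j=t_j^2/(t_j^2-1)\le16/15$. Lemma 4 therefore gives $W_j\le W_{j-1}$, and also

$$V_k+16\beta_k\|q_k\|^2+2\beta_k\|q_{k-1}\|^2\le W_{k-1}\le\tfrac12\|x^0-p\|^2.$$

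By (13), $E_k=c_kq_k+b_{k+1}(h_{k-1}/h_k)q_{k-1}$, so $\|E_k\|\le c_k(\|q_k\|+\|q_{k-1}\|)$. Using (12) and $c_k\le\frac53b_k$, we get

$$\frac L{2A_k}\|E_k\|^2\le\frac{c_k}{2a_k}\big(6\|q_k\|^2+\tfrac65\|q_{k-1}\|^2\big)\le\beta_k\big(10\|q_k\|^2+2\|q_{k-1}\|^2\big).$$

Hence both sides of (19) with $j=k$ are at most $\frac12\|x^0-p\|^2$. Acceptance of step $k$ gives $f(x_k)\le Q_k(x_k)$, and (7) follows. □

### 2.1. The method with backtracking

Algorithm 1 chains runs together. It keeps a certificate $(A,x,z)$ and an estimate $M\le\bar L:=\max\{L_f,L^0\}$. A standard run takes $L$ slightly above $M$. If a step is rejected, then $L_f>L$, and this information makes up for the two gradients that produced no progress.

> **Algorithm 1: Inexact method with adaptive backtracking**
>
> **Data:** $x^0\in\mathbb R^n$, $L^0>0$.
>
> 1. Evaluate $\nabla f(x^0)$. Try $L=L^0,2L^0,4L^0,\dots$ in Lemma 2 until its test holds. Let $(A,x,z)$ be the resulting certificate. Set $M=\max\{L^0,L/2\}$ and $C=0$.
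> 2. Let $N$ be the number of gradients evaluated so far. Let $T$ be the largest integer with $T(T+1)\le2MA$.
> 3. Starting from $(A,x,z)$, perform one of the following runs. Each accepted step overwrites $(A,x,z)$.
>    - *Standard run.* Take $t_0=\max\{T+2,3\}$ and $L=t_0(t_0+1)/(2A)$. If step $k=t_0$ is reached and accepted, end the run and increase $C$ by one.
>    - *Free run,* optional and allowed only if $N-T<4C$. Take any $L\in[6/A,M]$ and any maximal length.
> 4. If the run ended with a rejection, let $L'$ be the least constant for which the violated inequality in (6) holds at the tested points. Set $M=\max\{M,L'\}$.
> 5. Return to line 2.

Free runs let any heuristic try longer steps, with no summability condition on their growth. Let $x^N$ and $A^N$ be the values of $x$ and $A$ just before the $(N+1)$-th gradient evaluation.

**Theorem 2.** *Algorithm 1 computes $x^N$ from $N$ gradients and at most $N+\lceil\log_2(\bar L/L^0)\rceil$ accurate answers. For $N\ge28$,*

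$$F(x^N)-F_*\le\frac{R^2}{2A^N}\le\frac{\bar LR^2}{\big(N-4\log_2(4N)\big)^2}.$$

*Proof.* By Lemma 1, line 1 makes at most $1+\lceil\log_2(\bar L/L^0)\rceil$ trials. It ends with $M\le\bar L$ and $2MA\ge3/4$. Every later gradient is followed by at most one query, which proves the count. In line 4 we have $L<L'\le L_f$, so $M\le\bar L$ throughout. The first inequality follows from Lemma 2 and Theorem 1.

For the second, define $\Theta>0$ at all times by $\Theta(\Theta+1)=2MA$, and let $T=\lfloor\Theta\rfloor$. The number $\Theta$ never decreases, and initially $\Theta\ge1/2$. We follow the deficit $N-T$ through one run. Let $\Theta_k$ be the value of $\Theta$ after $k$ accepted steps, when the run has used $k+1$ gradients, and let $T_0=\lfloor\Theta_0\rfloor$. Then

$$\frac{\Theta_k(\Theta_k+1)}{\Theta_0(\Theta_0+1)}=\Big(1+\frac k{t_0}\Big)\Big(1+\frac k{t_0+1}\Big).\tag{20}$$

*Standard run.* Here $\Theta_0\le t_0$. Replacing $\Theta_k$ by $\Theta_0(1+k/t_0)$ makes the left side of (20) no larger than the right side. Thus $\Theta_k\ge\Theta_0(1+k/t_0)$. For $k\le t_0$, this implies

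$$\Theta_k\ge T_0+k-2.$$

Indeed, if $T_0\ge1$, then $t_0=T_0+2$ and $T_0(1+k/t_0)=T_0+k-2k/t_0$. If $T_0=0$, then $t_0=3$ and $\frac12(1+k/3)\ge k-2$. So, as long as no step is rejected, the deficit exceeds its starting value by at most $3$.

If step $k$ is rejected, then $A=A_{k-1}$ and line 4 makes $M\ge L$. Consequently $T\ge t_{k-1}\ge T_0+k+1$. The run has used $k+1$ gradients, so the deficit is at most its starting value.

*Free run.* Here $\Theta_0\ge t_0$, and (20) gives $\Theta_k\ge\Theta_0+k$. Allowing for step $0$ and one rejected step, the deficit grows by at most $2$.

After line 1 the deficit is at most $1$. By induction, $N-T\le4C+1$ at the start of every run, and $N-T\le4C+4$ before every gradient evaluation.

A completed standard run at least doubles $\Theta$ and uses more than $\Theta_0$ gradients. Hence $N\ge1+\sum_{i=1}^C2^{i-2}>2^{C-1}$. We conclude that $T\ge N-4\log_2(4N)$, which is positive for $N\ge28$. Since $2\bar LA\ge T^2$, the result follows. □

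**Remark 2.** *Every accepted step increases $\sqrt{2A}$ by at least $L^{-1/2}$, because $\sqrt{t(t+1)}-\sqrt{t(t-1)}\ge1$. So the gap is also at most $R^2/(\sum L^{-1/2})^2$, with the sum taken over accepted steps. As in [15], longer steps improve the guarantee. If $L_f$ is known, one run with $L=L_f$ can be continued forever once $L_fA\ge6$, and the logarithmic loss stops growing.*

## 3. Evaluation of the error rule

We now build accurate answers from a $\tau$-solver with arbitrary $\tau$. The construction uses a form of (4) that is symmetric in $u$ and $s$. Fix $\lambda>0$ and $\delta\ge0$. We say that an answer has *quality* $\gamma\in(0,1]$ at $(\hat u,\hat s)$ if

$$\langle u-\hat u,s-\hat s\rangle+\epsilon+\frac\gamma2\Big(\frac1\lambda\|u-\hat u\|^2+\lambda\|s-\hat s\|^2\Big)\le\delta.\tag{21}$$

**Lemma 5.** *(a) An answer to $(\hat u,\hat s,\gamma\lambda,\delta)$ is $\gamma^2$-admissible if and only if it has quality $\gamma$.*

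*(b) Let $\gamma>1/2$. An answer to $(\hat u,\hat s,\lambda,\delta)$ with zero residual is $(2\gamma-1)$-admissible if and only if it has quality $\gamma$.*

*Proof.* For (a), expand $\|e\|^2$ in (4) and divide by $2\rho=2\gamma\lambda$. In (b), both conditions read $\epsilon\le(1-\gamma)\|u-\hat u\|^2/\lambda+\delta$. □

Consider the change of variables $u\mapsto(u-\hat u)/\sqrt\lambda$ and $s\mapsto\sqrt\lambda(s-\hat s)$. It maps answers for $\phi$ to answers for the function $x\mapsto\phi(\hat u+\sqrt\lambda x)-\sqrt\lambda\langle\hat s,x\rangle$, with the same $\epsilon$. It also turns (21), at any center, into the same condition with $\lambda=1$. We may therefore state the subroutine for $\hat u=\hat s=0$ and $\lambda=1$.

> **Algorithm 2: Raising the quality of an answer**
>
> **Data:** $\gamma\in(0,1]$ and an integer $m\ge1$.
>
> 1. Set $U_0=S_0=0$, $\Psi_0=0$ and $\theta=1-(1-\gamma)^m$.
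> 2. For $j=1,\dots,m$, obtain an answer $(u_j,s_j,\epsilon_j)$ of quality $\gamma$ at
> $$\hat u_j=\frac{\gamma U_{j-1}-S_{j-1}}{1+\gamma},\qquad\hat s_j=\frac{\gamma S_{j-1}-U_{j-1}}{1+\gamma},$$
> and set
> $$(U_j,S_j,\Psi_j)=(1-\gamma)(U_{j-1},S_{j-1},\Psi_{j-1})+\gamma\big(u_j,s_j,\langle u_j,s_j\rangle+\epsilon_j\big).$$
> 3. Return $u=U_m/\theta$, $s=S_m/\theta$ and $\epsilon=\Psi_m/\theta-\langle u,s\rangle$.

**Lemma 6.** *Algorithm 2 returns an answer of quality $\theta$ at $(0,0)$. If $u_j+s_j=\hat u_j+\hat s_j$ for every $j$, then $u+s=0$.*

*Proof.* The inclusion $s_j\in\partial_{\epsilon_j}\phi(u_j)$ is equivalent to $\phi(u_j)+\phi^*(s_j)\le\langle u_j,s_j\rangle+\epsilon_j$, where $\phi^*$ is the convex conjugate. The weights $\gamma(1-\gamma)^{m-j}/\theta$ sum to one. By convexity, $\phi(u)+\phi^*(s)\le\Psi_m/\theta$, so $\epsilon\ge0$ and $s\in\partial_\epsilon\phi(u)$. This is the usual aggregation of approximate subgradients [8].

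Fix $j$, and put $d=u_j-\hat u_j$ and $d'=s_j-\hat s_j$. The choice of centers gives $U_j=\gamma d-\hat s_j$ and $S_j=\gamma d'-\hat u_j$. Expanding and using (21),

$$\begin{aligned}&\gamma\big(\langle u_j,s_j\rangle+\epsilon_j\big)+\tfrac12\big(\|U_j\|^2+\|S_j\|^2\big)\\&\quad=\gamma\langle\hat u_j,\hat s_j\rangle+\tfrac12\big(\|\hat u_j\|^2+\|\hat s_j\|^2\big)+\gamma\Big[\langle d,d'\rangle+\epsilon_j+\tfrac\gamma2\big(\|d\|^2+\|d'\|^2\big)\Big]\\&\quad\le\tfrac{1+\gamma}4\|\hat u_j+\hat s_j\|^2+\tfrac{1-\gamma}4\|\hat u_j-\hat s_j\|^2+\gamma\delta.\end{aligned}$$

We also have

$$\hat u_j-\hat s_j=U_{j-1}-S_{j-1},\qquad\hat u_j+\hat s_j=-\tfrac{1-\gamma}{1+\gamma}(U_{j-1}+S_{j-1}).\tag{22}$$

So the last bound is at most $\frac{1-\gamma}2(\|U_{j-1}\|^2+\|S_{j-1}\|^2)+\gamma\delta$. The quantity $\Gamma_j:=\Psi_j+\frac12(\|U_j\|^2+\|S_j\|^2)$ therefore satisfies $\Gamma_j\le(1-\gamma)\Gamma_{j-1}+\gamma\delta$, with $\Gamma_0=0$. Hence $\Gamma_m\le\theta\delta$. Dividing by $\theta$ gives (21) with quality $\theta$.

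Under the additional hypothesis, (22) and induction give $U_j+S_j=0$ for all $j$. □

We can now state the main result in terms of the solver.

**Theorem 3.** *Let Assumption 1 hold, and let a $\tau$-solver be given, with $\tau\in(0,1]$. Set*

$$m=\begin{cases}1,&\text{if }\tau\ge0.95,\text{ or if the solver is residual-free and }\tau\ge3/4,\\3,&\text{if the solver is residual-free and }\tau<3/4,\\\lceil4/\sqrt\tau\rceil,&\text{otherwise.}\end{cases}$$

*Then Algorithm 1 can be implemented so that (3) holds after $N$ gradient evaluations and at most $m\big(N+\lceil\log_2(\bar L/L^0)\rceil\big)$ solver calls.*

*Proof.* By Theorem 2, it suffices to answer any query $(\hat u,\hat s,\rho,\delta)$ accurately with $m$ calls. The first case is Remark 1.

In the second case, run Algorithm 2 with $\gamma=(1+\tau)/2$ and $\lambda=\rho$, calling the solver with step $\lambda$. Then $\theta\ge7/8$. By Lemmas 5(b) and 6, the output has zero residual and is $(2\theta-1)$-admissible, with $2\theta-1\ge3/4$.

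In the third case, take $\gamma=\sqrt\tau$ and $\lambda=\rho/\theta$, and call the solver with step $\gamma\lambda$. By Lemmas 5(a) and 6, the output is $\theta^2$-admissible for the step $\theta\lambda=\rho$. Here $\theta^2\ge(1-\exp(-4))^2>0.95$.

In both cases the output is accurate by Remark 1. □

**Remark 3.** *Any nonzero quotient $\|\nabla f(x)-\nabla f(y)\|/\|x-y\|$ is a guess $L^0\le L_f$. For such a guess and $N\ge128$, the bound (3) is smaller than $2L_fR^2/(N+1)^2$, and hence smaller than (2) for every choice of its parameters. For small $N$, the bound (2) can be the better one.*

## 4. Lower bounds

Let $x^0=0$. A *span method* chooses its gradient points, the vectors $\hat u,\hat s$ of its queries, and its output in the linear span of the gradients and vectors $u,s$ received so far. The coefficients and the parameters $\rho,\delta$ may be chosen in any way. The method of [7] and the method of Theorem 3 are span methods.

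For gradients, we use the following result of Drori [6]. In dimension $n\ge N+1$ and with $\phi=0$, no span method using $N$ gradients can guarantee a gap below $L_fR^2/(2\sigma_N^2)$, where

$$\sigma_0=1,\qquad\sigma_i=\frac{1+\sqrt{1+4\sigma_{i-1}^2}}2\quad(1\le i<N),\qquad\sigma_N=\frac{1+\sqrt{1+8\sigma_{N-1}^2}}2.$$

Exact solver calls do not enlarge the span when $\phi=0$. Since $\sqrt2\,\sigma_N=N+O(\log N)$, the bound (3) with $L^0\le L_f$ is optimal up to a factor $1+O(\log N/N)$.

The next theorem concerns the number of solver calls. It adapts the classical chain construction [13], with the chain placed in $\phi$ and with a solver that reveals it slowly.

**Theorem 4.** *Let $\tau\in(0,1)$, $L_f>0$, and let $P\ge0$ be an integer. There are an instance of (1) in dimension $2P+3$ and a $\tau$-solver such that the output $x$ of any span method making at most $P$ solver calls satisfies*

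$$F(x)-F_*\ge\frac{L_fR^2}{4+16\frac\tau{1-\tau}(P+1)^2}>0,$$

*regardless of the number of gradient evaluations.*

*Proof.* Let $\nu=P+1$ and $\kappa=\sqrt{(1-\tau)/\tau}$. Write $x=(\xi,\chi)$, with $\xi=(\xi_0,\dots,\xi_\nu)$ and $\chi=(\chi_1,\dots,\chi_\nu)$. Define

$$(K\xi)_1=\tfrac\kappa2\big(\xi_0/\sqrt\nu-\xi_1\big),\qquad(K\xi)_i=\tfrac\kappa2(\xi_{i-1}-\xi_i)\quad(2\le i\le\nu),$$

so that $\|K\|\le\kappa$. Let $\phi$ be the indicator function of the subspace $\{\chi=K\xi\}$, and let

$$f(\xi,\chi)=\tfrac{L_f}2\big((\xi_0-\sqrt\nu)^2+\|\chi\|^2\big).$$

The unique minimizer of $F$ has $\xi=(\sqrt\nu,1,\dots,1)$ and $\chi=0$. Thus $F_*=0$ and $R^2=2\nu$.

We next define the solver. Given a query, write $\hat u=(\hat\xi,\hat\chi)$ and $\rho\hat s=(\hat\mu,\hat\pi)$, and put

$$\alpha=\hat\mu+K^T\hat\pi,\qquad\beta=\hat\chi-K\hat\xi,\qquad\pi=\hat\pi+\tau\beta.$$

The solver returns

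$$u=\big(\hat\xi+\alpha,\ K(\hat\xi+\alpha)\big),\qquad s=\tfrac1\rho(-K^T\pi,\ \pi),\qquad\epsilon=0.$$

The point $u$ lies in the subspace and $s$ is orthogonal to it, so $s\in\partial\phi(u)$. Moreover,

$$u-\hat u=(\alpha,\ K\alpha-\beta),\qquad e=\big(-\tau K^T\beta,\ K\alpha-(1-\tau)\beta\big).$$

On expanding, the terms in $\langle K\alpha,\beta\rangle$ cancel and we find

$$\|e\|^2-(1-\tau)\|u-\hat u\|^2=\tau\big(\|K\alpha\|^2-\kappa^2\|\alpha\|^2\big)+\tau^2\big(\|K^T\beta\|^2-\kappa^2\|\beta\|^2\big)\le0.$$

So this is a $\tau$-solver.

Order the coordinates as $\xi_0,\chi_1,\xi_1,\dots,\chi_\nu,\xi_\nu$, and let $H_j$ be the subspace supported on the first $2j+1$ of them. The gradient of $f$ maps $H_j$ into itself. The operators $K$ and $K^T$ link only neighboring coordinates, and the solver applies at most two of them in succession. A query with $\hat u,\hat s\in H_j$ therefore has $u,s\in H_{j+1}$. By induction, the output lies in $H_P$, and so $\xi_\nu=0$.

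If the output is infeasible, then $F(x)=\infty$. Otherwise, summing the relations $\chi_i=(K\xi)_i$ gives

$$1=\frac{\sqrt\nu-\xi_0}{\sqrt\nu}+\frac2\kappa\sum_{i=1}^\nu\chi_i.$$

The Cauchy–Schwarz inequality yields $1\le(1/\nu+4\nu/\kappa^2)\cdot2F(x)/L_f$. Since $R^2=2\nu$, this is the stated bound. □

**Corollary 1.** *Let $\tau\le1/2$ and $0<\varepsilon\le1/8$. A span method that guarantees $F(x)-F_*\le\varepsilon L_fR^2$ with $P$ calls to an arbitrary $\tau$-solver must have $P+1\ge1/(8\sqrt{\tau\varepsilon})$.*

*Proof.* Theorem 4 gives $32\tau(P+1)^2\ge1/\varepsilon-4\ge1/(2\varepsilon)$. □

For the same target and $L^0\le L_f$, Theorem 3 uses $(1+o(1))/\sqrt\varepsilon$ gradients as $\varepsilon\to0$, and $O(1/\sqrt{\tau\varepsilon})$ solver calls after the initialization. The bound (2) requires at least $\sqrt{2/(\tau\varepsilon)}-1$ of each.

## 5. Conclusions

A fixed relative error in the proximal step does not affect the leading term of the optimal gradient complexity of (1), even when $L_f$ is found by backtracking. For moderate tolerances this holds with a single inexact proximal step per gradient. For loose tolerances, $\Theta(1/\sqrt\tau)$ calls to a general solver per gradient are sufficient and, for span methods, necessary.

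Two questions remain. First, the constants in the number of calls are not sharp. By Theorems 3 and 4, the least $\tau$ for which one call per gradient preserves the optimal constant lies between $1/17$ and $0.95$. Second, we have counted solver calls and not the iterations inside them. Our queries have different centers and longer steps than those of [7], so their practical cost needs a separate study.
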